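# ON THE CONDITIONS FOR UNIVERSAL UNBIASEDNESS OF DELTA ESTIMATORS: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 1 of Delgado and Vidal (1999) asserts that four conditions on the kernels make a delta estimator universally asymptotically unbiased in $L_p(\mu)$, $1\le p<\infty$. As printed, the assertion is false. Among measures on $\mathbb R^d$ that are finite on compact sets, it holds exactly for those with compact support. This note shows that, under the four conditions, unbiasedness is equivalent to a tightness condition at infinity, so the conclusion is obtained in every case in which it is true. The proof rests on one identity between indicator functions. It uses no continuous test functions and no bound on the majorized operators.

**Keywords:** Delta estimators; Universal unbiasedness; Approximate identity; Localization; Tightness.

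## 1. INTRODUCTION

Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$, fix $1\le p<\infty$, and write $\|\cdot\|$ for the norm of $L_p(\mu)$. Suppose that $X_1,\dots,X_n$ are drawn from a law with $\mu$-density $f\in L_p(\mu)$. The delta estimator $\widehat f_n(x)=n^{-1}\sum_{i=1}^n K_{m_n}(x,X_i)$ has mean $\alpha_{m_n}(f)$, where

$$\alpha_m(f)(x)=\int K_m(x,z)f(z)\,\mu(dz)$$

and $m$ ranges over a directed set $\mathbb I$. Throughout, the kernels are Borel measurable, and the integral converges absolutely for almost every $x$ when $f\in L_p(\mu)$ and when $f=1$. Thus $\alpha_m$ also acts linearly on bounded functions. Limits in $m$ are taken along $\mathbb I$.

**Definition 1** *The net $\{\alpha_m\}$ is an approximate identity, and the estimator is universally asymptotically unbiased, if $\|\alpha_m(f)-f\|\to0$ for every $f\in L_p(\mu)$.*

These estimators go back to Whittle (1958). Walter and Blum (1979) characterize their asymptotic unbiasedness for continuous densities. Definition 1 is taken from Delgado and Vidal (1999), hereafter DV, whose main theorem offers sufficient conditions for it. My comments concern that working paper only, as I have not examined the later article by Vidal-Sanz and Delgado (2004).

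DV's theorem cannot be proved as printed: a kernel estimator whose bandwidth tends to *infinity* satisfies all its hypotheses. I therefore identify the missing condition and prove that, under those hypotheses, it is necessary and sufficient.

The proofs of such results that I know follow a common plan. They approximate $f$ by a continuous function, invoke uniform continuity, and integrate a bound for $|f(z)-f(x)|$ against $|K_m|$, near the diagonal and away from it. This is the plan of DV, of Stone (1977) for regression weights, and of the Korovkin-type theorems for positive operators in Altomare (2010, Theorems 3.2 and 3.5). Here those steps are replaced by a single identity, equation (2) below.

Several ingredients are classical. The passage from a dense set to the whole space is the easy half of the Banach–Steinhaus theorem. Testing singular integrals on indicators goes back to Lebesgue (1909), and the criterion in Theorem 1 is an $L_p$ form of Riemann's localization principle. I do not know an earlier source for the counterexamples to DV or for this form of the argument.

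Section 2 states the counterexamples and the corrected theorem. Section 3 treats three families of estimators. All proofs are in Section 4.

## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR UNIVERSAL UNBIASEDNESS

Write $\lfloor\alpha\rfloor_m$ for the majorized operator, whose kernel is $|K_m|$. Let $I_A$ be the indicator of $A$, $|x-z|$ the Euclidean distance, and $\lambda$ Lebesgue measure. The hypotheses of DV are as follows.

**A.1.** The operators $\lfloor\alpha\rfloor_m$ are uniformly bounded on $L_p(\mu)$.

**A.2.** $\|\alpha_m(1)-1\|\to0$.

**A.3.** Compact sets have finite $\mu$-measure.

**A.4.** For every compact $C$ and every $\delta>0$,

$$\eta_m(C,\delta):=\left\|\int_{\{z:|x-z|>\delta\}}I_C(x)\,I_C(z)\,|K_m(x,z)|\,\mu(dz)\right\|\to0 .$$

Their Theorem 1 asserts that A.1–A.4 make $\{\alpha_m\}$ an approximate identity.

**Proposition 1** *The assertion fails for every $1\le p<\infty$.*

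**(i)** *For $d=1$ and $\mu=\lambda$, the kernels $K_m(x,z)=(2m)^{-1}I_{\{|x-z|\le m\}}$, $m\in\mathbb N$, satisfy A.1–A.4 but do not give an approximate identity.*

**(ii)** *A sequence of kernels with these two properties exists for every $\mu$ that satisfies A.3 and has unbounded support, even if $\mu$ is finite.*

**Remark 1** The gap is in the proof of DV's Lemma 3, which treats $(x,z)\mapsto f(z)-f(x)$ as compactly supported whenever $f$ is. That is true only for $f=0$. Condition A.4 confines both variables to $C$, so it does not see mass exchanged with infinity.

To measure this exchange, let $F$ be a nonempty compact set and put $F_\delta=\{x:\operatorname{dist}(x,F)\le\delta\}$, with complement $F_\delta^c$. Define

$$\ell_m(F,\delta)=\big\|I_{F_\delta^c}\,\alpha_m(I_F)\big\|+\big\|I_F\,\alpha_m(I_{F_\delta^c})\big\|,\qquad \ell(F,\delta)=\limsup_m\ell_m(F,\delta).$$

The first term is what $\alpha_m$ sends out of $F$ beyond distance $\delta$. The second is what it brings into $F$ from beyond that distance.

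The basic result needs only the following weaker forms of A.1 and A.2.

**B.1.** The operators $\alpha_m$ are uniformly bounded on $L_p(\mu)$, say by $M$.

**B.2.** $\|I_C\,(\alpha_m(1)-1)\|\to0$ for every compact $C$.

Condition A.1 implies B.1 because $|\alpha_m(f)|\le\lfloor\alpha\rfloor_m(|f|)$.

**Theorem 1** *Assume B.1, B.2 and A.3. Then $\{\alpha_m\}$ is an approximate identity if and only if $\ell(F,\delta)=0$ for every nonempty compact $F$ and every $\delta>0$.*

The corrected form of DV's theorem follows.

**Theorem 2** *Assume A.1–A.4, where A.1 may be weakened to B.1. Then $\{\alpha_m\}$ is an approximate identity if and only if the following tightness condition holds.*

**T.** *For every nonempty compact $F$, $\ \lim_{R\to\infty}\ell(F,R)=0$.*

Since T is necessary, no other correction of DV's theorem can cover more of the nets that satisfy A.1–A.4. In several common situations T is automatic.

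**Corollary 1** *Under the assumptions of Theorem 2, $\{\alpha_m\}$ is an approximate identity in each of these cases.*

**(a)** *$\mu$ has compact support.*

**(b)** *A.4 holds with $I_C(x)+I_C(z)$ in place of $I_C(x)I_C(z)$.*

**(c)** *$\mu$ is finite and every $K_m$ is nonnegative.*

**(d)** *$\mu$ is finite and every $\alpha_m$ has operator norm at most one.*

**Remark 2** By (a) and Proposition 1(ii), DV's theorem is valid as printed, for a given $\mu$ satisfying A.3, exactly when $\mu$ has compact support.

**Remark 3** Case (b) repairs the theorem for general $\mu$ by changing a product into a sum. It applies when A.4 holds with both indicators deleted, which is the condition in DV's Remark 4. By Markov's inequality it then also applies under their moment condition A.4′. Deleting both indicators is too restrictive as a general repair, however. For a Gaussian kernel and $\mu=\lambda$, the inner integral becomes a positive constant, whose norm is infinite.

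**Remark 4** B.1 is strictly weaker than A.1. For $1<p<\infty$, the Fourier partial sums on $[-\pi,\pi]$ satisfy B.1 by M. Riesz's theorem. They violate A.1, because $\lfloor\alpha\rfloor_m(1)$ is the Lebesgue constant, which diverges (Zygmund, 1959, Chaps. II and VII). An argument that integrates against $|K_m|$ does not reach such operators.

## 3. SOME EXAMPLES

### 3.1. SINGULAR INTEGRAL ESTIMATORS

Take $\mu=\lambda$ and $K_m(x,z)=k_m(x-z)$.

**Proposition 2** *Suppose that $\sup_m\int|k_m|\,d\lambda<\infty$, that $\int k_m\,d\lambda\to1$, and that $\tau_m(\delta):=\int_{|u|>\delta}|k_m(u)|\,du\to0$ for every $\delta>0$. Then $\{\alpha_m\}$ is an approximate identity.*

### 3.2. HISTOGRAM

Let each $m$ be a countable Borel partition of $\mathbb R^d$ whose cells have diameter at most $h_m<\infty$. Put

$$K_m(x,z)=\sum_{A\in m,\ \mu(A)>0}\frac{I_A(x)I_A(z)}{\mu(A)}.\tag{1}$$

**Proposition 3** *If A.3 holds and $h_m\to0$, then the kernels (1) satisfy A.1–A.4 and give an approximate identity.*

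### 3.3. ORTHOGONAL SERIES ESTIMATORS

Take $p=2$ and $K_m(x,z)=\sum_{k=1}^m e_k(x)e_k(z)$, where $\{e_k\}$ is a real orthonormal sequence in $L_2(\mu)$.

**Proposition 4** *If $\mu$ is finite, $e_1$ is constant and A.4 holds, then $\{\alpha_m\}$ is an approximate identity.*

## 4. PROOFS

### 4.1. PROOFS OF SECTION 2

Theorems 1 and 2 use one outside fact: under A.3, indicators of compact sets span a dense subspace of $L_p(\mu)$. Indeed, indicators of sets of finite measure span a dense subspace, and each Borel set of finite measure contains compact sets of measure arbitrarily close to its own (Rudin, 1974, Theorems 3.13 and 2.18).

**PROOF OF THEOREM 1.**

*Sufficiency.* Fix $F$ and $\delta$. Put $G=F_\delta$ and $H=G_\delta$, so that $F\subset G\subset H\subset F_{2\delta}$ are compact. Leave $\alpha_m(I_F)$ unchanged off $G$, and on $G$ substitute $I_F=1-I_{H^c}-I_{H\setminus F}$. This gives

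$$\alpha_m(I_F)-I_G=I_{G^c}\,\alpha_m(I_F)-I_G\,\alpha_m(I_{H^c})+I_G\,(\alpha_m(1)-1)-I_G\,\alpha_m(I_{H\setminus F}).\tag{2}$$

The first three terms on the right tend to zero in norm, by $\ell(F,\delta)=0$, $\ell(G,\delta)=0$ and B.2 respectively. The fourth has norm at most $M\mu(H\setminus F)^{1/p}$. Since $\|I_G-I_F\|\le\mu(H\setminus F)^{1/p}$,

$$\limsup_m\|\alpha_m(I_F)-I_F\|\le(M+1)\,\mu(F_{2\delta}\setminus F)^{1/p}.$$

The right side tends to zero as $\delta\downarrow0$, because $F$ is closed and $\mu(F_1)<\infty$. Hence $\alpha_m(g)\to g$ for every linear combination $g$ of indicators of compact sets. For any $f\in L_p(\mu)$ it follows that $\limsup_m\|\alpha_m(f)-f\|\le(M+1)\|f-g\|$, which can be made arbitrarily small.

*Necessity.* With $G=F_\delta$,

$$I_{G^c}\,\alpha_m(I_F)=I_{G^c}\,(\alpha_m(I_F)-I_F),$$

$$I_F\,\alpha_m(I_{G^c})=I_F\,(\alpha_m(1)-1)-I_F\,(\alpha_m(I_G)-I_G).$$

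Both tend to zero when $\{\alpha_m\}$ is an approximate identity and B.2 holds. ∎

**PROOF OF THEOREM 2.**

Necessity is contained in Theorem 1. For sufficiency, let $0<\delta<R$ and $S=F_R\setminus F_\delta$. The sets $S$ and $F$ lie in the compact set $F_R$, and $|x-z|>\delta$ for $x\in S$, $z\in F$. So $I_S\,\alpha_m(I_F)$ and $I_F\,\alpha_m(I_S)$ each have norm at most $\eta_m(F_R,\delta)$. Since $I_{F_\delta^c}=I_{F_R^c}+I_S$,

$$\ell_m(F,\delta)\le\ell_m(F,R)+2\eta_m(F_R,\delta).$$

By A.4, $\ell(F,\delta)\le\ell(F,R)$. Letting $R\to\infty$ and using T gives $\ell(F,\delta)=0$, and Theorem 1 applies. ∎

**PROOF OF COROLLARY 1.**

In each case I verify T.

(a) For large $R$ we have $\mu(F_R^c)=0$, so $\ell_m(F,R)=0$.

(b) Each term of $\ell_m(F,R)$ is at most the modified quantity in A.4, taken with $C=F$ and $\delta=R$.

(c) Put $\varepsilon_R=\mu(F_R^c)^{1/p}$, which tends to zero because $\mu$ is finite. By B.1, the second term of $\ell_m(F,R)$ is at most $M\varepsilon_R$. Since $0\le\alpha_m(I_F)\le\alpha_m(1)$, the first is at most $\varepsilon_R+\|\alpha_m(1)-1\|$. Hence $\ell(F,R)\le(M+1)\varepsilon_R$.

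(d) Keep $\varepsilon_R$ as in (c). For $0<\delta<R$, split $1-I_F$ into the indicators of $F_\delta\setminus F$, $F_R\setminus F_\delta$ and $F_R^c$. Then

$$\|I_F\,\alpha_m(I_F)-I_F\|\le\|\alpha_m(1)-1\|+\mu(F_\delta\setminus F)^{1/p}+\eta_m(F_R,\delta)+\varepsilon_R .$$

Take the upper limit in $m$, and then let $\delta\downarrow0$ and $R\to\infty$. This shows that $I_F\,\alpha_m(I_F)\to I_F$. As $\alpha_m$ is a contraction,

$$\|I_{F^c}\,\alpha_m(I_F)\|^p\le\mu(F)-\|I_F\,\alpha_m(I_F)\|^p\to0 .$$

So the first term of $\ell_m(F,R)$ tends to zero, and $\ell(F,R)\le\varepsilon_R$. ∎

**PROOF OF PROPOSITION 1.**

(i) Young's inequality $\|k*f\|\le\|k\|_{L_1}\|f\|$ gives A.1. Condition A.2 holds because $\alpha_m(1)=1$, and A.3 is clear. Since $0\le K_m\le 1/(2m)$, we have $\eta_m(C,\delta)\le\lambda(C)^{1+1/p}/(2m)$, which gives A.4. But the density $f=I_{[0,1]}$ satisfies $0\le\alpha_m(f)\le1/(2m)$. Therefore $\|\alpha_m(f)-f\|\ge1-1/(2m)$.

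(ii) Partition $\mathbb R^d$ into half-open unit cubes with integer vertices. As the support of $\mu$ is unbounded, infinitely many of them have positive measure. Choose distinct such cubes $A,B,Q_1,Q_2,\dots$, and let $J_m$ be the kernel (1) for the dyadic cubes of side $2^{-m}$. Define

$$K_m(x,z)=J_m(x,z)+u_m(x)v(z),\qquad u_m=\frac{I_{Q_m}}{\mu(Q_m)^{1/p}},\qquad v=\frac{I_A}{\mu(A)}-\frac{I_B}{\mu(B)}.$$

By Proposition 3, whose proof does not use the present result, $J_m$ satisfies A.1–A.4. The added term preserves each condition:

- A.1 follows from Hölder's inequality, since $\|u_m\|=1$ and $v$ is bounded and vanishes off a set of finite measure.
- A.2 holds because $\int v\,d\mu=0$.
- A.4 holds because a compact set $C$ meets only finitely many $Q_m$, so $K_m=J_m$ on $C\times C$ for large $m$.

The density $f=I_A/\mu(A)$ is constant on the dyadic cubes, so $J_m$ reproduces it almost everywhere. Hence $\alpha_m(f)-f=u_m/\mu(A)$, whose norm is $1/\mu(A)$ for every $m$. ∎

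### 4.2. PROOFS OF SECTION 3

**PROOF OF PROPOSITION 2.**

Young's inequality gives B.1. Condition B.2 holds because $\alpha_m(1)$ is the constant $\int k_m\,d\lambda$. Put $t_m(u)=|k_m(u)|\,I_{\{|u|>\delta\}}$. Then

$$|I_{F_\delta^c}\,\alpha_m(I_F)|\le t_m*I_F,\qquad |I_F\,\alpha_m(I_{F_\delta^c})|\le\tau_m(\delta)\,I_F .$$

By Young's inequality again, $\ell_m(F,\delta)\le2\tau_m(\delta)\lambda(F)^{1/p}\to0$. Apply Theorem 1. ∎

**PROOF OF PROPOSITION 3.**

The kernel is nonnegative, and Jensen's inequality on each cell shows that $\alpha_m$ is a contraction. Also $\alpha_m(1)=1$ almost everywhere. Once $h_m\le\delta$, the kernel vanishes on $\{|x-z|>\delta\}$, so A.4 holds together with its modified form. Apply Corollary 1(b). ∎

**PROOF OF PROPOSITION 4.**

Each $\alpha_m$ is an orthogonal projection whose range contains the constants. It is therefore a contraction with $\alpha_m(1)=1$. Apply Corollary 1(d). ∎
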